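# A Short Analysis of Round-Robin Sampling for Outlier Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhuang, Wang and Wang (NIPS 2017) gave two algorithms, Round-Robin and Weighted Round-Robin, for finding the arms of a bandit that lie more than $k$ standard deviations above the average. We bound the cost of both by one short argument, made of a maximal inequality and a count of rounds. It recovers their Round-Robin bound for every $k\ge0$ and their weighted bound for every $k\ge2$, with no loss in any constant. Some restriction on $k$ is necessary: we show that the weighted bound, as printed, is false for small $k$. Our argument gives a corrected bound for all $k$. We also give short proofs of correctness.

## 1 Introduction

In outlier arm identification, a learner compares each arm with a threshold that depends on the unknown means of all the arms. The algorithms of Zhuang, Wang and Wang [1] keep one confidence interval per arm and one for the threshold. They stop when the threshold's interval is separated from all the others. The main results of [1] bound the number of pulls this takes.

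The original proofs first show that all the intervals hold at all times, which requires McDiarmid's inequality and a bias estimate. They then treat each algorithm separately, reach an implicit inequality for the stopping time, and invert it with an external lemma. This takes seven lemmas.

To bound the stopping time, however, we need to know only how wide the intervals are, not whether they are valid. Suppose an arm is at distance $\Delta$ from the threshold. After a fixed number of rounds, every empirical mean stays within a small multiple of $\Delta$ of its true value. The threshold is a Lipschitz function of the means, so it does too. From that round on, the arm cannot delay termination.

Our contributions are as follows.

- We prove the upper bounds for both algorithms at once. The whole proof is Appendix C, which uses no other appendix. It needs no McDiarmid inequality, bias estimate, union bound over time or inversion lemma.
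- We prove correctness of Round-Robin for all $k\ge0$, and of Weighted Round-Robin for all $k\ge1$.
- We disprove the printed weighted bound for small $k$. Our corrected bound implies the printed one whenever $k\ge2$, which covers every value used in [1].

## 2 Related Work

**Outlier arms.** The problem, the algorithms, and the split into regular and extra pulls come from [1]. Zhang et al. [2] analyze a different algorithm, which samples for the threshold separately. Zhu, Katariya and Nowak [3] use a median-based threshold and control its error deterministically through the errors of the arms. Our Lipschitz step is in the same spirit. We know of no other proof of the bounds in [1].

Two steps of [1] cannot be reused for the weighted algorithm. Its Lemma 1 treats the sequence of pulls as fixed, although the sequence depends on the rewards. Its Lemma 7 assumes that an arm active at the start of a round has used its full quota of pulls, although an arm can turn inactive and later become active again.

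**Sequential analysis.** Bounding a stopping time on an event unrelated to the correctness proof is a known strategy; see [4]. The maximal inequality (7) is standard; see [5]. Lemma 1 condenses the argument in Appendix B of [1]. Lemma 2 uses Robbins's method of mixtures [6], with the mixtures multiplied across arms as in Kaufmann and Koolen [7].

## 3 Problem Definition

**Multi-armed bandit.** There are $n\ge2$ arms. Arm $i$ yields i.i.d. rewards with mean $y_i$, independently of the other arms. All rewards lie in a known interval of length $R$. After $t$ pulls in total, arm $i$ has count $m_i$ and empirical mean $\hat y_i$. We write $\varepsilon_i=\hat y_i-y_i$, and $h$ for the harmonic mean of the counts.

**Problem definition.** Fix $k\ge0$ and $\delta\in(0,1)$. For $v\in\mathbb R^n$, put
$$\mu(v)=\frac1n\sum_i v_i,\qquad \sigma(v)=\sqrt{\frac1n\sum_i(v_i-\mu(v))^2}.$$
The threshold is $\theta=\mu(y)+k\sigma(y)$, and its estimate is $\hat\theta=\mu(\hat y)+k\sigma(\hat y)$. The task is to output $\Omega=\{i:y_i>\theta\}$ with probability at least $1-\delta$. We assume that the gaps $\Delta_i=|y_i-\theta|$ are positive, and set
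$$\mathbf H_1=\frac{n}{\min_i\Delta_i^2},\qquad \mathbf H_2=\sum_i\frac1{\Delta_i^2},\qquad \kappa=\sqrt{1+k^2}.$$

## 4 Algorithms

We recall the two algorithms of [1] and state their guarantees. Theorems 1–3 are numbered as in that paper.

### 4.1 Round-Robin Algorithm

**Confidence intervals.** Let $c=\pi^2(n+1)/(6\delta)$ and $L_t=\log(ct^2)$. The radii after $t$ pulls are
$$\beta_i=R\sqrt{\frac{L_t}{2m_i}},\qquad \beta_\theta=\alpha R\sqrt{\frac{L_t}{2h}},\tag{1}$$
where
$$\alpha=\gamma+\frac{k}{\sqrt{2L_*}},\qquad \gamma=\frac{1+k\sqrt{n-1}}{\sqrt n},\qquad L_*=\log\frac{\pi^2n^3}{6\delta}.$$
Thus $\alpha^2$ is the quantity $l(k)$ of [1]. As in the text and proofs of [1], every radius is evaluated at the current $t$.

**Active arms.** Arm $i$ is *active* if $|\hat y_i-\hat\theta|<\beta_i+\beta_\theta$. Round-Robin (RR) pulls each arm once and then cycles through the arms. It stops at the first time $T\ge n$ with no active arm, and returns $\{i:\hat y_i>\hat\theta\}$.

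**Theoretical results.** Write
$$B(H)=8R^2H\left[\log\left(\frac{2R^2\pi^2(n+1)H}{3\delta}\right)+1\right].$$

**Theorem 1** (Correctness). *For every $k\ge0$, the probability that RR returns a set other than $\Omega$ is at most $7\delta/8$. The same holds for any other intervals that, at each fixed vector of counts, fail with probability at most $2e^{-L_t}$ each.*

**Theorem 2.** *For every $k\ge0$, with probability at least $1-\delta/8$, RR stops after $T\le B(\mathbf H_{\rm RR})+n$ pulls, where $\mathbf H_{\rm RR}=(1+\alpha)^2\mathbf H_1$.*

In [1], both failure probabilities are $\delta$ and the additive term is $4n$.

### 4.2 Weighted Round-Robin Algorithm

Weighted Round-Robin (WRR) has a real parameter $\rho\ge1$. After the $n$ initial pulls, it visits the arms cyclically in rounds $r=1,2,\dots$. A visit to arm $i$ begins with one *regular* pull. *Extra* pulls follow for as long as $i$ is active and $m_i<\rho r$. The stopping rule and the output are unchanged. For $\rho=1$ there are no extra pulls, so WRR is RR.

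**Theoretical results.** Theorem 3 of [1] asserts that, with probability $1-\delta$,
$$T\le B(\mathbf H_{\rm WRR})+2(\rho+2)n,\qquad \mathbf H_{\rm WRR}=\big(\alpha+\rho^{-1/2}\big)^2\big(\mathbf H_1+(\rho-1)\mathbf H_2\big).\tag{2}$$
We have moved a factor $1/\rho$ inside the square.

**Theorem 3.** *For $k\ge0$ and $\rho\ge1$, let*
$$s=\max\left\{\alpha+\rho^{-1/2},\ \frac{5+3\alpha+2\kappa}{8}\right\},\qquad H=s^2\big(\mathbf H_1+(\rho-1)\mathbf H_2\big).$$
*With probability at least $1-\delta/8$, WRR stops after $T\le B(H)+n$ pulls. Moreover $H=\mathbf H_{\rm WRR}$, so that (2) holds, in each of these cases:*

- *$k\ge2$, with any $\rho$;*
- *$k\ge1$ and $\rho\le8$;*
- *$\rho=1$, with any $k$.*

*For all $k\ge1$ and all $\rho$, we have $H\le2\mathbf H_{\rm WRR}$.*

Theorem 2 is the case $\rho=1$. Because WRR samples adaptively, its correctness needs a separate statement.

**Theorem 4.** *For $k\ge1$ and any $\rho\ge1$, the probability that WRR with the radii (1) returns a set other than $\Omega$ is at most $7\delta/8$.*

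The failure probabilities for correctness and for cost sum to $\delta$, so the two guarantees hold together at the required confidence.

## 5 A Counterexample

The maximum in Theorem 3 cannot be replaced by its first entry for all $k$.

**Theorem 5.** *For every $\delta\in(0,1)$ there are $k_0>0$, $\rho\ge1$ and a bandit with deterministic rewards on which (2) fails for every $k\in[0,k_0]$.*

The bandit has two hard arms at opposite positions of the cycle. A visit ends as soon as the visited arm turns inactive. While the algorithm travels to the other hard arm, $L_t$ grows enough to make the first one active again. Appendix D gives the proof.

## 6 Conclusion

One maximal inequality and one count of rounds bound the cost of both algorithms. The Round-Robin theorems of [1] follow in full, and the weighted guarantees follow in full for $k\ge2$. Two questions are not settled here. For $k_0<k<2$ and large $\rho$, we prove the bound with $H$ but do not decide (2) itself. For $k<1$, we do not decide whether WRR with the radii (1) is correct.

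# Appendices

Shifting and rescaling the rewards changes neither the algorithms nor $R^2H$. We therefore take rewards in $[0,1]$ and $R=1$. We use three textbook results, the last only in Lemma 1.

- *Hoeffding's lemma.* If $x\in[0,1]$ has mean $y$, then $\mathbb Ee^{\lambda(x-y)}\le e^{\lambda^2/8}$ for all real $\lambda$.
- *Ville's inequality.* A nonnegative supermartingale with initial value $M$ ever reaches $u>0$ with probability at most $\mathbb EM/u$.
- *McDiarmid's inequality.* If changing the $j$-th of its independent arguments changes $F$ by at most $d_j$, then $\mathbb P(|F-\mathbb EF|\ge u)\le2\exp(-2u^2/\sum_j d_j^2)$.

Let $\varepsilon_i(m)$ be the error of the mean of the first $m$ rewards of arm $i$. By Hoeffding's lemma,
$$Z_i^\lambda(m)=\exp\big(\lambda m\,\varepsilon_i(m)-\lambda^2m/8\big)\tag{3}$$
is a supermartingale in $m$ that starts at $1$.

## A Correctness (Theorems 1 and 4)

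Let $\mathcal E$ be the event that $|\varepsilon_i|\le\beta_i$ for all $i$ and $|\hat\theta-\theta|\le\beta_\theta$, at every time $t\ge n$ of the run. On $\mathcal E$, an inactive arm with $\hat y_i>\hat\theta$ satisfies
$$y_i\ge\hat y_i-\beta_i\ge\hat\theta+\beta_\theta\ge\theta.$$
Since $\Delta_i>0$, it is an outlier. The other case is symmetric, so the output is correct on $\mathcal E$.

For RR, the counts at time $t$ are deterministic. By Lemma 1 below, or by the hypothesis on other intervals,
$$\mathbb P(\mathcal E^c)\le\sum_{t\ge2}\frac{2(n+1)}{ct^2}=2\Big(1-\frac6{\pi^2}\Big)\delta<\frac{7\delta}8.$$
For WRR, the bound $\mathbb P(\mathcal E^c)\le7\delta/8$ is Lemma 2. $\square$

## B Confidence Intervals of Bounded Reward Distributions

Let $W$ be the set of vectors $w=\mathbf 1+kz$ with $\sum_i z_i=0$ and $\sum_i z_i^2=n$. By Cauchy–Schwarz,
$$\mu(v)+k\sigma(v)=\max_{w\in W}\frac1n\sum_iw_iv_i.\tag{4}$$
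Also $z_i^2=(\sum_{j\ne i}z_j)^2\le(n-1)(n-z_i^2)$, which gives Samuelson's inequality $z_i^2\le n-1$. Hence every $w\in W$ satisfies
$$w_i^2\le n\gamma^2,\qquad \sum_iw_i^2=n\kappa^2.\tag{5}$$

**Lemma 1.** *For fixed positive counts with sum $t$, each interval in (1) fails with probability at most $2e^{-L_t}$.*

*Proof.* For an arm, apply McDiarmid's inequality to $\hat y_i$. For the threshold, (4) and (5) show that one reward of arm $i$ changes $\hat\theta$ by at most $\gamma/(\sqrt n\,m_i)$. The squares of these bounds sum to $\gamma^2/h$. So $|\hat\theta-\mathbb E\hat\theta|\le\gamma\sqrt{L_t/(2h)}$, except with probability $2e^{-L_t}$. Since $\sigma$ is a seminorm, $\mathbb E\varepsilon_i^2\le1/(4m_i)$ and $L_t\ge L_*$, we also have
$$|\mathbb E\hat\theta-\theta|\le k\,\mathbb E\sigma(\varepsilon)\le k\sqrt{\frac1n\sum_i\mathbb E\varepsilon_i^2}\le\frac k{2\sqrt h}\le(\alpha-\gamma)\sqrt{\frac{L_t}{2h}}.\qquad\square$$

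**Lemma 2.** *If $k\ge1$, then $\mathbb P(\mathcal E^c)\le7\delta/8$ under any sampling rule that begins by pulling each arm once.*

*Proof.* Put $q_i=2m_i\varepsilon_i^2$ and
$$M_i=\frac1{\sqrt{8\pi}}\int_{\mathbb R}Z_i^\lambda(m_i)\,d\lambda=\frac{e^{q_i}}{\sqrt{m_i}}.$$
A pull changes only one $M_i$, and by Tonelli's theorem does not increase it in conditional expectation. So $\sum_{i<j}M_iM_j$ is a supermartingale for $t\ge n$. At $t=n$ the $M_i$ are independent, and convexity gives
$$\mathbb EM_i=\mathbb Ee^{2\varepsilon_i^2}\le1+(e^2-1)\,\mathbb E\varepsilon_i^2\le1+\frac{e^2-1}4<\sqrt7.$$
By Ville's inequality, the sum stays below $4n(n-1)/\delta$, except with probability $7\delta/8$.

Suppose it does. For $i\ne j$ we have $(n-1)+(m_i+m_j)\le t+1\le3t/2$. Two uses of the AM–GM inequality then give
$$e^{q_i+q_j}\le\frac{2n(n-1)(m_i+m_j)}\delta\le\frac{9nt^2}{8\delta}\le e^{L_t}.$$
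In particular, $|\varepsilon_i|\le\beta_i$.

For $k\ge1$ we have $\gamma^2\ge(1+(n-1)k^2)/n\ge\kappa^2/2$. By (5), the weights $p_i=w_i^2/(n\gamma^2)$ therefore lie in $[0,1]$ and sum to at most $2$. So $\sum_ip_iq_i$ is at most the sum of the two largest $q_i$, which is at most $L_t$. By (4) and Cauchy–Schwarz,
$$|\hat\theta-\theta|^2\le\max_{w\in W}\Big(\frac1n\sum_iw_i\varepsilon_i\Big)^2\le\max_{w\in W}\Big(\frac1n\sum_iw_i^2q_i\Big)\Big(\frac1n\sum_i\frac1{2m_i}\Big)\le\frac{\gamma^2L_t}{2h}\le\beta_\theta^2.\qquad\square$$

## C Upper Bounds of Both Algorithms (Theorems 2 and 3)

Define
$$X=\log(4ecH),\qquad \bar T=8HX+n=B(H)+n,\qquad r_i=\frac{8s^2X}{\Delta_i^2}.$$
We first check two numerical facts:
$$H\ge n,\qquad L_t\le\tfrac94X\ \text{ for } t\le\bar T.\tag{6}$$

For the first, $\alpha\ge k/\sqrt2$ gives $8s\ge5+2k+2\kappa\ge4\kappa$. Hence
$$\min_i\Delta_i^2\le\frac1n\sum_i\Delta_i^2=\kappa^2\sigma(y)^2\le\frac{\kappa^2}4\le s^2,$$
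and $H\ge s^2\mathbf H_1\ge n$.

For the second, the inequality $z\le e^{z-1}$ at $z=(8X+1)/64$ gives $8X+1\le24e^{X/8}$. Also $c\ge\pi^2/2$, so $4e\sqrt c>24$. Thus
$$e^{L_t/2}=\sqrt c\,t\le\sqrt c\,(8X+1)H=\frac{(8X+1)e^X}{4e\sqrt c}\le e^{9X/8}.$$

**Lemma 3.** *With probability at least $1-\delta/8$, every arm $i$ is inactive at every time $t\le\bar T$ at which all counts are at least $r_i$.*

*Proof.* Let $x>0$. If $m\ge r$ and $\pm\varepsilon_j(m)\ge x$, then (3) gives $Z_j^{\pm4x}(m)\ge e^{2rx^2}$. By Ville's inequality,
$$\mathbb P\big(\exists m\ge r:\ |\varepsilon_j(m)|\ge x\big)\le2e^{-2rx^2}.\tag{7}$$
Apply (7) to all $n^2$ pairs $(i,j)$, with $r=r_i$ and $x=x_i:=\Delta_i/(4s)$. Since $2r_ix_i^2=X$ and $H\ge n$, the probability that any of these deviations occurs is at most
$$2n^2e^{-X}=\frac{n^2}{2ecH}\le\frac{3\delta}{e\pi^2}<\frac\delta8.$$

Suppose none occurs, and consider a time $t\le\bar T$ at which all counts are at least $r_i$. Then $|\varepsilon_j|\le x_i$ for every $j$. Since $\sigma$ is a seminorm, Cauchy–Schwarz gives
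$$|\hat\theta-\theta|\le|\mu(\varepsilon)|+k\sigma(\varepsilon)\le\kappa\sqrt{\mu(\varepsilon)^2+\sigma(\varepsilon)^2}=\kappa\sqrt{\frac1n\sum_j\varepsilon_j^2}\le\kappa x_i.$$
By (6) and the definition of $s$,
$$\beta_i+\beta_\theta\le(1+\alpha)\sqrt{\frac{L_t}{2r_i}}\le\tfrac32(1+\alpha)x_i\le(4s-1-\kappa)x_i=\Delta_i-x_i-\kappa x_i\le|\hat y_i-\hat\theta|.$$
So arm $i$ is inactive. $\square$

*Proof of Theorems 2 and 3.* Work on the event of Lemma 3, and count the pulls chosen at times $t\le\bar T$. Throughout round $r$, all counts are at least $r$.

- A pull in round $r$ requires some active arm, so $r<\max_ir_i$. There are therefore at most $n\max_ir_i$ regular pulls.
- An extra pull of arm $i$ in round $r$ requires that $i$ be active, so $r<r_i$. It also requires $m_i<\rho r$. After it, the arm has had $(m_i+1)-(r+1)<(\rho-1)r$ extra pulls. So arm $i$ receives at most $(\rho-1)r_i$ extra pulls.

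With the initial pulls, the total is at most
$$n+n\max_ir_i+(\rho-1)\sum_ir_i=n+8HX=\bar T.$$
If $T>\bar T$, this total would be $\lfloor\bar T\rfloor+1$. Hence $T\le\bar T$.

It remains to compare the two entries in the definition of $s$. The second is $\alpha+g(k)$, where $g(k)=(5+2\kappa-5\alpha)/8$. The function $g$ is decreasing, because $d\kappa/dk\le1$ and $d\alpha/dk\ge1/\sqrt2$. For $k\le2$ we have $\alpha\ge\gamma\ge k$, because $\sqrt n-\sqrt{n-1}<1/2$. Therefore
$$g(0)<1,\qquad g(1)\le1/\sqrt8,\qquad g(2)<0.$$
This gives $g(k)\le\rho^{-1/2}$ in the three listed cases. Finally, for $k\ge1$ we have $\alpha\ge1$, so $H/\mathbf H_{\rm WRR}\le(1+1/\sqrt8)^2<2$. $\square$

## D Case Study of Small $k$ (Theorem 5)

Fix $\delta$ and take $n$ large and even. Put
$$\Delta=n^{-1/8},\qquad\rho=n^{1/8},\qquad k_0=n^{-1/2},\qquad t_0=n^{5/4}/8.$$
Arms $n/2$ and $n$ are *hard*: they always pay $\frac12+\Delta$ and $\frac12-\Delta$, respectively. Half of the other arms always pay $0$, and half always pay $1$. All estimates below are uniform over $0\le k\le k_0$ and $n\le t\le t_0$.

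We have $\hat\theta=\theta=\frac12+O(n^{-1/2})$, $\alpha=O(n^{-1/2})$, $\mathbf H_1=O(n^{5/4})$ and $\mathbf H_2=O(n)$. So the bound in (2) is $O(n^{9/8}\log n)$, which is less than $t_0$. It suffices to show that some hard arm is active at every time $t\in[n,t_0]$.

**When a hard arm is active.** Put $f(t)=L_t/(2\Delta^2)$. Since $h\ge1$, we have $\beta_\theta=O(\sqrt{(\log n)/n})$. A hard arm is active exactly when
$$m_i<\frac{L_t}{2(\Delta_i-\beta_\theta)^2}=f(t)+O\big(n^{-1/8}\log^{3/2}n\big).$$
For large $n$, it is thus active if $m_i\le f(t)-1$ and inactive if $m_i\ge f(t)+1$. Moreover, if $t-t'\ge n/2$, then
$$f(t)-f(t')=\frac{\log(t/t')}{\Delta^2}\ge\frac{t-t'}{t_0\Delta^2}\ge4.\tag{8}$$

**A hard arm never gets far ahead.** We claim that after a pull of a hard arm at time $t>n$, its count is at most $f(t)+2$. The first regular pull gives count $2$. An extra pull requires the arm to be active, so it gives count less than $f(t-1)+2$. A later regular pull comes at least $n$ steps after the arm's previous pull, at time $t'$ say. By induction and (8), it gives count at most $f(t')+3\le f(t)$.

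**The algorithm cannot stop.** At time $t$, consider the hard arm pulled less recently. If it has had only its initial pull, it is active. Otherwise, let $t'>n$ be the time of its last pull. The cycle has since reached the other hard arm, so $t-t'\ge n/2$. By (8), its count is at most $f(t')+2\le f(t)-2$, so again it is active. Hence $T>t_0$. $\square$
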